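# Sharp Lower Bounds for Learning Power Law Graphical Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider a discrete graphical model whose Markov graph is a random power-law graph with $p$ nodes and exponent $\beta>2$. Counting arguments show that $\Omega(\log p)$ samples are needed to recover the graph, whatever the potentials are. We find the best possible bound of this kind, up to a constant factor, for every $\beta\ne3$. For $2<\beta<3$ it is $\log p\,(\log p/\log\log p)^{(3-\beta)/(2\beta-4)}$, so counting gives the wrong order. For $\beta>3$ it is of order $\log p$, and we obtain the exact constant when the graph is subcritical. The results hold for uniform $(\alpha,\beta)$-graphs and for the Chung-Lu model.**

## I. Introduction

A Markov random field describes the dependencies among $p$ variables by a graph, and graphical model selection asks for that graph given $n$ independent samples. In many observed networks, the fraction of nodes of degree $i$ decays like $i^{-\beta}$, often with $2<\beta<3$. We study how many samples such a graph forces on any estimator when the variables take $q$ values.

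Tandon and Ravikumar [1] proved that $\Omega(\log p)$ samples are necessary for *every* choice of potentials. Their main theorem concerns uniform $(\alpha,\beta)$-graphs with $\beta>3$. For the Chung-Lu model with $\beta>2$, they obtain the same order for estimators with error at most $1/p$. The method goes back to [2]: it compares the entropy of the graph with the $np\log q$ nats in the data. It has also been applied to Erdős-Rényi graphs [3] and to forests [4]. Since the graph has entropy $O(p\log p)$ when $\beta>2$, this method cannot give more than $O(\log p)$.

The closest later work is [5]. It treats the configuration model as a channel coding problem, relates the necessary sample size to the exponent, and gives an Ising estimator that is order-optimal under restrictions on the parameters and degrees. The lower bounds of [6], [7] can be much larger than counting bounds, but they rely on particular Ising couplings. To our knowledge, no superlogarithmic bound valid for all potentials was known for any $\beta>2$.

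This leaves a basic question: what is the largest lower bound that holds for all potentials? We give two sets of results.

- **Lower bounds (Theorem 1).** For $2<\beta<3$ we raise the order of the bound. Up to powers of $\log\log p$, it becomes $(\log p)^{1.5}$ at $\beta=2.5$ and $(\log p)^{5.5}$ at $\beta=2.1$. For all $\beta>2$ we show that $(1-o(1))\log_qp$ samples are needed. In the setting of the main theorem of [1], counting yields less than $0.69\log_qp$.
- **Matching upper bounds (Theorem 2).** For $\beta\neq3$ we construct potentials and estimators that attain these orders. For subcritical graphs they attain the constant as well.

## II. Preliminaries

Let $V=[p]$, and let $\mathcal X$ be an alphabet of fixed size $q\ge2$. A *family* assigns to each graph $G$ on $V$ a distribution
$$P_G(x)\propto\prod_{c}\psi_{G,c}(x_c),\qquad x\in\mathcal X^p,$$
where $c$ ranges over the cliques of $G$. The potentials are nonnegative and may depend on $G$ in any way. A graph $G$ is drawn from a law $\mu$, and $\mathbf X$ consists of $n$ independent samples from $P_G$. The *column* of a vertex is the sequence of its $n$ values. An estimator $\phi$, which may know the family, errs if $\phi(\mathbf X)\ne G$.

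Let $\mathcal P(G)$ be the set of strictly positive pairwise models whose Markov graph is exactly $G$. Its closure $\overline{\mathcal P}(G)$ contains every pairwise model on a subgraph of $G$ or on a sub-alphabet, as one sees by perturbing the potentials.

We write "whp" for "with probability tending to one". The notation $\tilde O$ hides a fixed power of $\log p$. Positive constants $c,C$ depend only on the model parameters and may change from line to line. We write $e(S)$ for the number of edges inside $S$, $e(A,B)$ for the number between $A$ and $B$, and $\operatorname{vol}(A)$ for the degree sum of $A$. An edge is *isolated* if both its ends have degree one.

### A. Random Power Law Graph Models

Throughout, $\beta>2$ is fixed.

*1) Uniform Distribution and the Configuration Model:* An $(\alpha,\beta)$-graph [8] has $\lfloor e^\alpha/i^\beta\rfloor$ vertices of degree $i$ for $1\le i\le e^{\alpha/\beta}$, so $p\asymp e^\alpha$. We let $\alpha\to\infty$ through values with even degree sum. The law $\mathcal G_{\mathcal U}(\alpha,\beta)$ is uniform on the simple $(\alpha,\beta)$-graphs, and $\mathcal G_{\mathcal U}(\alpha,\beta,D)$ is uniform on those with degree sequence $D$.

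The configuration model gives vertex $v$ a set of $d_v$ numbered *stubs* and pairs all $2m$ stubs uniformly. Conditioned on being simple, the resulting graph is uniform with these degrees. A *switching* re-pairs the four stubs of two pairs.

*2) Chung-Lu Model:* Fix $\overline w>0$, and put
$$w_i=\frac{\beta-2}{\beta-1}\,\overline w\,(p/i)^{1/(\beta-1)},\qquad \rho=\sum_iw_i.$$
Under $\mathcal G_{CL}(p,\overline w,\beta)$, each edge $ij$ is present independently with probability $\min(1,w_iw_j/\rho)$ [9].

For $\beta>3$, the branching factor is
$$\nu=\frac{\zeta(\beta-2)}{\zeta(\beta-1)}-1\quad\text{(uniform models)},\qquad \nu=\frac{\overline w(\beta-2)^2}{(\beta-1)(\beta-3)}\quad\text{(Chung-Lu)}.$$
The graph is *subcritical* if $\nu<1$. For the uniform models this means $\beta>3.4787\ldots$ [8].

### B. Properties of Typical Graphs

The first lemma collects standard facts. Part (i) is a crude form of a result of McKay [10]. Part (iii) is [11, Theorem 2.19], applied to a uniform perfect matching of $2m$ points.

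**Lemma 1.** *Consider a random pairing with $m$ pairs and maximum degree $\Delta$, where $m\ge10\Delta^2$.*

*(i) It is simple with probability at least $\frac12m^{-8\Delta^2}$.*

*(ii) For disjoint $A,B$ and $\lambda=\operatorname{vol}(A)\operatorname{vol}(B)/m$, we have $P(e(A,B)\le\lambda/16)\le e^{-\lambda/64}$.*

*(iii) If a switching changes $f$ by at most $b$, then $P(|f-Ef|\ge t)\le2e^{-t^2/(2mb^2)}$.*

Let $V_j=\{v:2^j\le d_v<2^{j+1}\}$ and $V_{\ge j}=\bigcup_{i\ge j}V_i$. For small constants $c_0,\delta>0$, call a degree sequence *tame* if $\Delta\le p^{1/2-\delta}$ and
$$|V_j|\ge c_0\,p\,2^{j(1-\beta)},\qquad \operatorname{vol}(V_{\ge j})\le c_0^{-1}p\,2^{j(2-\beta)}\qquad(1\le 2^j\le p^\delta).\tag{1}$$
In that case $m\asymp p$, and $|V_j|\asymp p2^{j(1-\beta)}$ in this range.

Lemma 1(i) gives a *transfer principle* for tame sequences. An event of probability at most $\exp(-p/(\log p)^{O(1)})$ in the pairing has probability $o(1)$ in the uniform simple graph. Every application of Lemma 1(ii) or (iii) below uses this principle.

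**Lemma 2.** *In each of the three models, $G$ has a random spanning subgraph $H$ that is uniform given its degree sequence, such that whp:*

*(i) the degree sequence of $H$ is tame, and at most $p^{1-\delta}$ edges of $G$ lie outside $H$;*

*(ii) $\mu(G)\le e^{Cp}p^{-|E(G)|}$;*

*(iii) $G$ has at least $c_1p$ isolated edges, for a constant $c_1>0$;*

*(iv) for any fixed $k$, at most $p/\log^kp$ vertices lie in triangles of $G$.*

From now on, $V_j$ and $\operatorname{vol}$ refer to degrees in $H$.

## III. Lower Bounds

For $2<\beta<3$, define
$$\gamma=\frac{3-\beta}{2\beta-4},\qquad n_\beta(p)=\log p\left(\frac{\log p}{\log\log p}\right)^{\gamma}.$$
We state the main theorem first. Full proofs of all statements follow the references.

**Theorem 1.** *Let $G$ be drawn from $\mathcal G_{\mathcal U}(\alpha,\beta,D)$, $\mathcal G_{\mathcal U}(\alpha,\beta)$ or $\mathcal G_{CL}(p,\overline w,\beta)$. For every family and every estimator, $P(\phi(\mathbf X)\ne G)\to1$ in each of these cases:*

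*(a) $2<\beta<3$ and $n\le c\,n_\beta(p)$, where $c>0$ depends only on $\beta$, $\overline w$ and $q$;*

*(b) $\beta>2$ and $n\le(1-\epsilon)\log_qp$, for any fixed $\epsilon\in(0,1)$.*

*Proof Summary for Theorem 1:* The edges inside a set $S$ take about $e(S)\log p$ nats to describe, while the columns of $S$ hold only $n|S|\log q$ nats. The other columns can help, because their potentials may depend on the edges inside $S$. However, if $S$ contains all triangles, they enter the likelihood only through $O(p)$ counts, which hold $O(p\log n)$ nats. For (a), take $S$ to be the vertices of degree about $x$. Then $|S|\asymp px^{1-\beta}$ and $e(S)\gtrsim px^{4-2\beta}$, and we choose $x$ as large as the $O(p\log n)$ term allows. For (b), take a union of large stars.

The next proposition makes this precise. Its proof bounds a Shtarkov sum [12] by the method of types [13].

**Proposition 1.** *Let $\mathcal A$ be a set of graphs on $V$. Suppose each $G\in\mathcal A$ has at most $Cp$ edges, satisfies $\mu(G)\le e^{Cp}p^{-|E(G)|}$, and has a vertex set $S_G$ that contains all its triangles and satisfies*
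$$e(S_G)\log p-n|S_G|\log q\ge\Gamma.$$
*Then, for every family and every estimator,*
$$P(\phi(\mathbf X)=G,\ G\in\mathcal A)\le e^{(C+2)p-\Gamma}(n+1)^{(q+Cq^2)p}.$$

The choice $S_G=V$ recovers the counting threshold. For the uniform models this is $\frac{\zeta(\beta-1)}{2\zeta(\beta)}\log_qp$, whose constant lies between $0.5$ and $0.69$ when $\beta>3$.

## IV. Estimator Guarantees

Theorem 1 applies to all families, so one learnable family suffices to show that it is sharp.

**Theorem 2.** *In each of the three models, there are a family $P_G\in\mathcal P(G)$ and an estimator with $P(\phi(\mathbf X)\ne G)\to0$ that use:*

*(a) $n=O(n_\beta(p))$ samples, if $2<\beta<3$;*

*(b) $n=O(\log p)$ samples, if $\beta>3$;*

*(c) $n=\lceil(1+\epsilon)\log_qp\rceil$ samples for any fixed $\epsilon>0$, if $\beta>3$ and $\nu<1$.*

*Proof Summary for Theorem 2:* The parameters of the isolated edges can carry a hash of $G$ with $\Theta(p\log n)$ nats. It therefore suffices to find a short list containing $G$. For (b) and (c), this follows from path counting. Part (b) is in the spirit of the correlation-decay results of [3], [5].

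For (a), we make the vertices of high degree deterministic functions of a common random seed, through a feed-forward majority network. Vertices of low degree are coupled weakly to their neighbours. Thresholding correlations then finds all but $O(p\log\log p/\log p)$ edges, with few false positives.

### A. From Lists to Exact Recovery

Let $I$ be the set of endpoints of the isolated edges of $G$. The following reduction uses random binning [13].

**Proposition 2.** *Let $n\ge(1+\epsilon)\log_qp$ and $Q_G\in\overline{\mathcal P}(G)$. Suppose a decoder receives $I$, the columns outside $I$ of $n$ samples from $Q_G$, and advice about $G$ taking $e^{O(p)}$ possible values. Suppose it returns at most $n^{c_1p/20}$ graphs, which whp include $G-I$. Then some family $P_G\in\mathcal P(G)$ and some estimator recover $G$ whp from $n$ samples.*

The distribution $Q_G$ and the advice may use auxiliary randomness, since we can fix its best value for each $G$. Our decoders return nothing when their list would be too long.

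### B. The Construction for $2<\beta<3$

Let $\Lambda$ be a large constant, chosen at the end of the proof. Put
$$K=\left\lceil\Lambda\left(\frac{\log p}{\log\log p}\right)^\gamma\right\rceil,\qquad\theta=K^{-1/2},\qquad\tau=\frac\theta{100},\qquad n=\lceil6\tau^{-2}\log p\rceil.$$
By Hoeffding's inequality, $n$ samples of $p$ sign variables whp estimate all second moments to within $\tau$.

Let $j_0=\lfloor\frac15\log_2K\rfloor$ and $d_0=2^{j_0}$. Let $j_1$ be the least integer with
$$2^{j_1(3-\beta)}\ge n^2\log^5p\qquad\text{and}\qquad2^{j_1(\beta-2)}\ge\log p.$$
Thus $2^{j_1}=\tilde O(1)$. Condition on a tame degree sequence, and represent $H$ by a uniform simple pairing. A vertex is *low* if its degree is below $d_0$, *middle* if it lies in $V_{j_0}\cup\dots\cup V_{j_1}$, and *high* otherwise.

**Seed and sources.** Split $V_{j_1+1}$ by label into $n$ nearly equal parts. Let $T_z$ be a largest component of the subgraph induced by part $z$, with ties broken by label. A *source* is a vertex of $V_{j_1}$ with a neighbour in every $T_z$.

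**Parents.** Order the middle vertices by decreasing $j$, and by label within each $V_j$. The sources are *live*, and the other vertices of $V_{j_1}$ are *dead*. A later vertex $v$ is live if at least three of its stubs lead to earlier live vertices, and is dead otherwise. If $v$ is live, let $k_v$ be the smaller of $K$ and the number of such stubs. The first $k_v$ of these stubs lead to its *parents* $u_{v,1},\dots,u_{v,k_v}$.

**Lemma 3.** *Whp:*

*(i) every two of the sets $T_z$ are joined by an edge;*

*(ii) at most $|V_j|/\log p$ vertices of $V_j$ are dead, for $j_0\le j\le j_1$;*

*(iii) at least $W=c\,p\,2^{j_1(2-\beta)}$ edges join sources to low vertices;*

*(iv) all but $CpK^{-1/\gamma}$ edges of $H$ are low–low, low–live or parent–child edges, where $C$ does not depend on $\Lambda$.*

**The majority network.** For $k\ge3$, let $f_k(\xi)$ be the sign of $\xi_1+\dots+\xi_k$ if $k$ is odd, and of $2\xi_1+\xi_2+\dots+\xi_k$ if $k$ is even. These forms never vanish on $\{\pm1\}^k$.

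Choose independent uniform signs $s_{v,l}$. Give the sources independent uniform values in $\{\pm1\}$, and for the other live vertices set
$$X_v=f_{k_v}(\xi_v),\qquad \xi_v=(s_{v,l}X_{u_{v,l}})_{l\le k_v}.\tag{2}$$
Let $R_{uv}=E[X_uX_v]$, where the expectation is over the source values only.

**Lemma 4.** *Whp, $\sum_{u,v\text{ live}}R_{uv}^2=\tilde O(p)$, and all but $\tilde O(\sqrt p)$ parent–child edges have $|R_{uv}|\ge\theta/4$.*

**The graphical model.** By Hoeffding's inequality, there are outputs $x^1,\dots,x^n$ of the network such that
$$\Big|\frac1n\sum_zx^z_ux^z_v-R_{uv}\Big|\le\tau\qquad\text{for all live }u,v.\tag{3}$$
Put $\sigma_{uv}=1$ on low–low edges. For each low vertex $v$, choose signs $\sigma_{uv}$ on the edges to its live neighbours so as to maximize $\sum_z(\sum_u\sigma_{uv}x_u^z)^2$.

Identify two symbols of $\mathcal X$ with $\pm1$, and define $Q_G$ as follows.

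1. Draw $z$ uniformly from $[n]$. Assign $+1$ to $T_z$ and $-1$ to every other $T_{z'}$.
2. Give the live vertices the values $x^z$.
3. Draw the low vertices with weight $\exp(\theta\sum\sigma_{uv}x_ux_v)$, where the sum is over the low–low and low–live edges of $H$.
4. Give all remaining vertices independent uniform signs.

**Lemma 5.** *If Lemma 3(i) holds, then $Q_G\in\overline{\mathcal P}(G)$.*

## V. Conclusion

We have determined the order of the best lower bound valid for all potentials, for every exponent $\beta>2$ other than $3$. For subcritical graphs the threshold is $(1+o(1))\log_qp$.

The potentials in Theorem 2 are designed for the purpose, and its estimators are not efficient. That theorem establishes the optimality of Theorem 1, and a particular family may need many more samples. We have not proved a matching upper bound at $\beta=3$, and the exact constant outside the subcritical range remains open.

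## Proofs

**Proof of Lemma 1.** (i) Call a pair *bad* if it is a loop or is parallel to another pair. The expected number of bad pairs is at most $\Delta+m\Delta^2/(2m-3)\le2\Delta^2$. Hence at least half of all pairings have at most $4\Delta^2$ bad pairs.

Take a bad pair $uv$ in such a pairing. At most $2\Delta^2$ pairs meet $u$, $v$ or their neighbours, so some pair $xy$ is not bad and meets none of these vertices. Switching to $ux,vy$ lowers the number of bad pairs. So the pairing is within $4\Delta^2$ switchings of a simple one. At most $(m^2)^{4\Delta^2}$ pairings lie within this distance of any given pairing, which proves (i).

(ii) Let $a=\operatorname{vol}(A)\le b=\operatorname{vol}(B)$. Reveal the partner of an unpaired stub of $A$, and do this $\lceil a/2\rceil$ times. At each step at least $b/2$ stubs of $B$ remain, so the partner is in $B$ with conditional probability at least $b/(4m)$. Thus $e(A,B)$ dominates a binomial variable of mean at least $\lambda/8$, and Chernoff's bound applies. □

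**Proof of Lemma 2.** *Parts (i) and (ii), uniform models.* Take $H=G$. We have $\Delta=O(p^{1/\beta})$, and there are $\Theta(pi^{-\beta})$ vertices of each degree $i\le\Delta$. This gives tameness, and also $\sum_v\log d_v!=O(p)$. By Lemma 1(i) and $(2m-1)!!\ge(m/e)^m$, the number of simple graphs with a given such sequence is
$$P(\text{simple})\,\frac{(2m-1)!!}{\prod_vd_v!}\ge e^{-O(p)}p^m.$$

*Parts (i) and (ii), Chung-Lu model.* Put $w_v'=\min(w_v,p^{1/10})$. Thin $G$ independently so that $uv$ belongs to $H$ with probability $w_u'w_v'/(\rho+w_u'w_v')$. As in [14], the probability of $H$ is proportional to $\prod_v(w_v'/\sqrt\rho)^{d_v}$, so $H$ is uniform given its degrees. The expected number of deleted edges is at most
$$\sum_v(w_v-w_v')+p^{1/5}=O(p^{1-c}).$$
Markov's inequality gives the bound on edges outside $H$, and Chernoff's bound gives $\Delta\le2p^{1/10}$ whp.

Each $d_v$ is a sum of independent indicators of probability $o(1)$, and has mean $(1+o(1))w_v'$. For large $j$ with $2^j\le p^\delta$, there are $\Theta(p2^{j(1-\beta)})$ vertices with $w_v/2^j\in[1.4,1.6]$. By Chebyshev's inequality, each lies in $V_j$ with probability at least $1/2$. For bounded $j$, Poisson approximation for the $p/2$ lightest vertices gives $E|V_j|\ge cp$.

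Fix an integer $r>\beta-1$. The weights are bounded below, so $Ed_v^r=O(w_v^r)$. Hence
$$E\operatorname{vol}(V_{\ge j})\le\sum_{w_v\ge2^j}w_v+C2^{-j(r-1)}\sum_{w_v<2^j}w_v^r=O(p2^{j(2-\beta)}).$$
Changing one edge changes $|V_j|$ and $\operatorname{vol}(V_{\ge j})$ by at most $2^{j+1}$. By the Efron-Stein inequality, both have variance $O(p4^j)$. So (1) fails at $j$ with probability $O(4^{j\beta}/p)$, and these probabilities sum to $o(1)$ for small $\delta$.

For (ii), use $\mu(G)\le\prod_{uv\in E(G)}w_uw_v/\rho$, with $\rho\asymp p$ and $|E(G)|=O(p)$ whp. The sum $\sum_{uv\in E(G)}\log(w_uw_v)$ has mean $O(p)$ and variance $O(p\log^2p)$, so it is $O(p)$ whp.

*Part (iii).* Apply Lemma 1(ii) to two halves of $V_0$. This gives $cp$ isolated edges of $H$. Each edge outside $H$ touches at most two of them.

*Part (iv).* Choose $y=2^j\asymp(\log p)^{(k+1)/(\beta-2)}$. Mark the vertices of $V_{\ge j}$, the endpoints of edges outside $H$, and all $H$-neighbours of these vertices. The number marked is at most
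$$2\operatorname{vol}(V_{\ge j})+2yp^{1-\delta}=o(p/\log^kp).$$
A triangle through an unmarked vertex lies in $H$ and has all degrees below $y$. In the pairing, the number of vertex triples spanning such a triangle has mean $O(y^3)$, and a switching changes it by at most $2y$. By Lemma 1(iii), it is $o(p/\log^kp)$ whp. □

**Proof of Proposition 1.** By conditioning on its randomness, we may assume that $\phi$ is deterministic. Group the graphs of $\mathcal A$ by the pair $(S,F)$, where $S=S_G$ and $F$ is the set of edges not inside $S$. Within a group, every clique not contained in $S$ is a vertex or an edge of $F$. So every likelihood $P_G^n(\mathbf x)$ in the group is a function of one statistic, consisting of:

- the columns of $S$;
- the symbol counts at each vertex;
- the counts of symbol pairs along each edge of $F$.

This statistic takes at most $q^{n|S|}J$ values, where $J=(n+1)^{(q+Cq^2)p}$. On a level set of size $N$, each $P_G^n$ is constant, and hence at most $1/N$. Summing over the group gives
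$$\sum_GP_G^n(\phi=G)\le\sum_{\mathbf x}\max_GP_G^n(\mathbf x)\le q^{n|S|}J.$$
Each graph in the group has
$$\mu(G)\le e^{Cp}p^{-|F|-e(S)}\le e^{Cp-\Gamma}p^{-|F|}q^{-n|S|}.$$
So the group contributes at most $e^{Cp-\Gamma}Jp^{-|F|}$ to the success probability. There are $2^p$ choices of $S$, and $\sum_Fp^{-|F|}\le(1+1/p)^{\binom p2}\le e^{p/2}$. Summing over groups proves the bound. □

**Proof of Theorem 1.** Let $Z$ be the set of vertices in triangles. By Lemma 2, the first two hypotheses of Proposition 1 hold whp. It remains to choose $S$.

(a) For a small constant $\eta>0$, let $j$ be the largest integer with
$$2^{j(2\beta-4)}\le\eta\log p/\log\log p.$$
Take $S=V_j\cup Z$. By Lemma 2(iv), whp $|S|\le Cp2^{j(1-\beta)}$. By Lemma 1(ii) applied to two halves of $V_j$, whp $e(S)\ge cp2^{j(4-2\beta)}$. Thus, with $c$ independent of $\eta$,
$$e(S)\log p\ge c\eta^{-1}p\log\log p,\qquad\frac{e(S)\log p}{|S|}\ge c\eta^\gamma n_\beta(p).$$
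If $n\log q\le\frac12c\eta^\gamma n_\beta(p)$, we may take $\Gamma=\frac12c\eta^{-1}p\log\log p$. Also $\log(n+1)\le(2+\gamma)\log\log p$ for large $p$. For small enough $\eta$, the bound in Proposition 1 tends to zero.

(b) Fix $j$ with $2^{-j}\le\epsilon/2$. Let $S_0$ consist of $V_j$ and its $H$-neighbours, so that $|S_0|=\Omega(p)$. Every component of $H[S_0]$ has more than $2^j$ vertices, so $e(S_0)\ge(1-\epsilon/2)|S_0|$. For $S=S_0\cup Z$, whp
$$e(S)\log p-n|S|\log q\ge\big(\tfrac\epsilon2|S_0|-|Z|\big)\log p=\Omega(p\log p).$$
Since $\log(n+1)=O(\log\log p)$, Proposition 1 applies again. □

**Proof of Proposition 2.** Let $L=\lfloor n^{1/5}\rfloor$. For $\ell\in[L]$, obtain $\pi_\ell$ from the uniform law on $\mathcal X$ by moving mass $\ell/L^2$ from one fixed symbol to another. For every graph $G'$ and every isolated edge $e$ of $G'$, draw an independent uniform label $\ell(G',e)\in[L]$.

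Let $P_G$ agree with $Q_G$ on $V\setminus I$. Independently on each isolated edge $e=uv$, let $X_u=X_v$ have law $\pi_{\ell(G,e)}$. Models on $G$ are products over components, so $P_G\in\overline{\mathcal P}(G)$.

*Candidates.* The estimator tries every advice value, and every set $I'$ in which at most $p$ pairs have equal columns. It combines each graph returned by the decoder with each perfect matching of $I'$ made of such pairs. It keeps the results with at least $c_1p$ isolated edges. There are at most $e^{O(p)}n^{c_1p/20}$ candidates.

The set $I$ spans at most $p/2$ edges. The expected number of its nonadjacent pairs with equal columns is at most $p^2(1/q+1/L)^n=o(p)$. So $G$ is a candidate whp.

*Selection.* Estimate a label at each vertex by rounding the frequency of the favoured symbol. At a vertex of $I$, Chebyshev's inequality bounds the error probability by $L^4/n=o(1)$. Accept a candidate if at least half of its isolated edges carry the label estimated at their smaller endpoint. By Markov's inequality, $G$ is accepted whp.

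Given $(G,\mathbf X)$, the candidates are determined, and the labels of any $G'\ne G$ are still independent and uniform. If $G'$ has $r\ge c_1p$ isolated edges, it is accepted with probability at most $2^rL^{-r/2}\le(4/L)^{c_1p/2}$. So a wrong candidate is accepted with probability at most $e^{O(p)}n^{-c_1p/20}=o(1)$.

Fix labels for which the total error is $o(1)$. Finally, replace each $P_G$ by a member of $\mathcal P(G)$ within total variation distance $1/(np)$. This adds at most $1/p$ to the error. □

**Proof of Lemma 3.** (i) Let $N=|V_{j_1}|\asymp|V_{j_1+1}|$ and $s=N/(n\log^2p)$. For disjoint subsets of $V_{j_1}\cup V_{j_1+1}$ of size at least $s$, Lemma 1(ii) applies with
$$\lambda\ge s^24^{j_1}/m\ge cN\log p.$$
There are $e^{O(N)}$ such pairs of subsets, so whp every pair is joined by an edge.

It follows that $T_z$ contains at least a third of its part. Otherwise, the components of the part could be divided into two groups, each holding at least a third of it, with no edge between them. Hence $|T_z|\ge s$, which proves (i).

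(ii) By the same property, fewer than $s$ vertices of $V_{j_1}$ have no neighbour in a given $T_z$. So at most $ns=N/\log^2p$ vertices of $V_{j_1}$ are dead.

For $j_0\le j<j_1$, put $a=\lceil|V_j|/\log p\rceil$. Consider sets $A\subseteq V_j$ of size $a$, and sets $B\subseteq V_{j+1}$ that omit at most $|V_{j+1}|/\log p$ vertices. There are $e^{O(a\log\log p)}$ pairs $(A,B)$. For each of them, $\lambda\ge ca2^{j(3-\beta)}\ge ca\,d_0^{3-\beta}$.

Since $d_0$ exceeds a positive power of $\log p$, whp $e(A,B)>2a$ for all these pairs and all $j$. A dead vertex of $V_j$ has at most two live neighbours in $V_{j+1}$. Taking $B$ to be the live part of $V_{j+1}$, we obtain (ii) by downward induction.

(iii) Lemma 1(ii) gives $e(V_{j_1},V_0)\ge c\operatorname{vol}(V_{j_1})$ whp. By (ii), dead vertices account for $o(\operatorname{vol}(V_{j_1}))$ of these edges.

(iv) By (ii) and the choice of $j_1$, only $O(p/\log p)$ edges meet a dead vertex or $V_{\ge j_1}$. For a middle vertex $v\in V_j$, let $\kappa_v$ count its stubs that lead to other vertices of $V_{\ge j}$. The number of remaining exceptional edges is at most
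$$f=\sum_{v\text{ middle}}(\kappa_v-K)^+.$$
In the pairing, any $k\le K$ given stubs of $v$ are all counted with probability at most $(\operatorname{vol}(V_{\ge j})/m)^k$. With $\lambda_j=C2^{j(3-\beta)}$, this gives
$$E\kappa_v\le\lambda_j,\qquad P(\kappa_v\ge K)\le(e\lambda_j/K)^K.$$
The layers with $\lambda_j<K/6$ contribute at most $2m\,2^{-K}$ to $Ef$. The others contribute at most
$$\sum_{j:\lambda_j\ge K/6}Cp\,2^{j(4-2\beta)}\le CpK^{-1/\gamma}.$$
A switching changes $f$ by at most $4$, so Lemma 1(iii) gives $f\le Ef+p/\log p$ whp. Finally, $p/\log p=o(pK^{-1/\gamma})$. □

**Proof of Lemma 4.** Run the network twice, with the same graph and signs but independent source values. Call the outputs $X$ and $X'$, and put $Y_v=X_vX_v'$. Let $\hat f_k(l)=E[\xi_lf_k(\xi)]$ for uniform $\xi$, and let $g_{k,l}(\xi)=\xi_lf_k(\xi)-\hat f_k(l)$. Define
$$U_1=\sum_{v\text{ live}}Y_v,\qquad U_2=\sum_{v,l}g_{k_v,l}(\xi_v)\,g_{k_v,l}(\xi_v'),$$
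where the second sum is over parent–child edges. Averaging over the source values alone gives
$$EU_1^2=\sum_{u,v\text{ live}}R_{uv}^2,\qquad EU_2=\sum_{v,l}\big(s_{v,l}R_{u_{v,l},v}-\hat f_{k_v}(l)\big)^2.\tag{4}$$
We bound $U_1$ and $U_2$ by an argument of Pólya urn type.

*Exposure.* Condition on all pairs that meet high vertices. This determines the sources. The remaining stubs form $\Theta(p)$ pairs, with maximum degree $\tilde O(1)$. They are paired uniformly subject to simplicity, an event of probability $\pi\ge e^{-\tilde O(1)}$ by Lemma 1(i). Drop this last condition for now. The network is still defined, since it was described in terms of stubs.

At step $0$, reveal the pairs inside $V_{j_1}$ and both sets of source values. At step $i\ge1$, take the next middle vertex $v$, and reveal its signs, its loops, and its pairs with earlier middle vertices. The *pool* is the set of stubs at processed live vertices whose partners are still unrevealed. Let $N_i$ be its size, and let $r_i$ be the average of $Y$ over its stubs.

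Stop the process, and the partial sums of $U_1$ and $U_2$, once $N_i<W$. If this happens at step $0$, set $r_0=0$. On the event in Lemma 3(iii) the process never stops, because pairs with low vertices are never revealed. Note that $1/W=\tilde O(1/p)$.

*One step.* Write $r=r_{i-1}$. Condition on the past, on which stubs of $v$ lead to the pool, and on its other revealed pairs. Suppose $a$ stubs of $v$ lead to the pool and $b$ of its stubs join the pool. For dead $v$, set $b=0$ and $Y_v=0$.

The past says only that each pool stub leads to an unprocessed vertex, so the pool stubs are exchangeable. The $a$ partners therefore form a uniform ordered sample without replacement. Writing $u_1,\dots,u_a$ for their vertices, we have $N_i=N_{i-1}-a+b\ge W/2$ and
$$r_i=r+\frac1{N_i}\Big[b(Y_v-r)-\sum_{l\le a}(Y_{u_l}-r)\Big].\tag{5}$$

Suppose $v$ is live. Sampling its parents with replacement changes their law by at most $K^2/W$ in total variation. With replacement, the random signs make the coordinate pairs of $(\xi_v,\xi_v')$ independent, each with uniform marginals and correlation $r$. The Fourier formula for noise stability [15] then gives, for any $g$ with $|g|\le2$,
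$$E[g(\xi_v)g(\xi_v')]=\sum_S\hat g(S)^2r^{|S|}+O(K^2/W).\tag{6}$$

Since $f_k$ is odd and $\pm1$-valued, (6) gives $EY_v=\omega r+\tilde O(1/p)$ for some $\omega\in[0,1]$. Each $Y_{u_l}$ has mean $r$, and $b\le N_i$. So, for both live and dead $v$, (5) yields
$$|r_i-r|=\tilde O(1/p),\qquad|Er_i|\le|r|+\tilde O(p^{-2}),$$
where the expectation is conditional as above.

*Concentration.* Hoeffding's lemma now gives
$$E\cosh(\sqrt p\,r_i)\le e^{\tilde O(1/p)}E\cosh(\sqrt p\,r_{i-1}).$$
The initial value $r_0$ is a weighted sum of independent signs whose squared weights sum to $\tilde O(1/p)$. Hence $E\cosh(\sqrt p\,r_i)\le e^{\tilde O(1)}$ for all $i$, and
$$P\big(\max_i|r_i|>x/\sqrt p\big)\le e^{\tilde O(1)-x}.$$

The sources contribute independent signs to $U_1$. The later increments of $U_1$ and $U_2$ are at most $4K$ in absolute value. The functions $f_k$ and $g_{k,l}$ have mean zero and variance at most one. By (6), the conditional means of these increments are therefore at most $K|r_{i-1}|+\tilde O(1/p)$ in absolute value.

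Apply Azuma's inequality to the centred increments, and take $x$ to be a large enough power of $\log p$. The stopped sums are then $\tilde O(\sqrt p)$ outside an event of probability $\pi p^{-3}$. After conditioning on simplicity, this event has probability at most $p^{-3}$.

Both sums are always $\tilde O(p)$. So, restricted to the event in Lemma 3(iii), the two quantities in (4) have expectations $\tilde O(p)$ and $\tilde O(\sqrt p)$. By Markov's inequality, the same bounds hold whp with one more factor of $\log p$.

*Parent correlations.* As $f_k$ is monotone, $\hat f_k(l)$ is the probability that coordinate $l$ is pivotal. It equals $\binom{2i}i4^{-i}$ for $k=2i+1$, and is at least $\binom{2i}{i+1}4^{-i}$ for $k=2i+2$. Since $\binom{2i}i4^{-i}\ge1/(2\sqrt i)$, both cases give $\hat f_k(l)\ge1/(2\sqrt k)\ge\theta/2$.

Thus each parent–child edge with $|R_{uv}|<\theta/4$ contributes at least $1/(16K)$ to the second sum in (4). There are $\tilde O(\sqrt p)$ such edges. □

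**Proof of Lemma 5.** We use each connected set $T_z$ as one logical variable, as in minor embedding [16]. In each term below, $b_z$ means $(1+x_u)/2$ for a vertex $u\in T_z$, chosen so that the term is supported on a vertex or an edge of $H$. Maximize the following functions lexicographically.

1. The sum of $x_ux_v$ over the edges inside each $T_z$. This makes every $T_z$ constant.
2. The function $\sum_zb_z-2\sum_{z<z'}b_zb_{z'}$. If $k$ of the $b_z$ equal one, its value is $2k-k^2$. This forces $k=1$.
3. For each source $v$, the function $x_v\sum_zx_v^zb_z$. This forces $x_v=x_v^z$ for the selected $z$.
4. For each later live $v$ in order, $x_v$ times the linear form that defines $f_{k_v}(\xi_v)$. This forces (2).

Call these functions $\Phi_1,\Phi_2,\dots$. The state space is finite, so for small $\eta>0$ the maximizers of $\Phi=\sum_i\eta^i\Phi_i$ are exactly the lexicographic ones. On the sets $T_z$ and the live vertices, they are the $n$ configurations used by $Q_G$.

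Let $Z_z$ be the partition function of the low vertices given $x^z$. The model with weight
$$\exp\Big(t\Phi(x)-\sum_zb_z\log Z_z+\theta\sum\sigma_{uv}x_ux_v\Big)$$
is pairwise on $H$. The middle term gives all $n$ configurations the same total weight, so this model converges to $Q_G$ as $t\to\infty$. □

**Proof of Theorem 2(a).** We apply Proposition 2. The advice says which vertices are low and which are live, so it has at most $3^p$ values. Let $M_{uv}=E_{Q_G}[X_uX_v]$. By (3), $|M_{uv}-R_{uv}|\le\tau$ for live $u,v$.

*Correlations at low vertices.* Let $v$ be low, and let $N(v)$ be its set of low or live neighbours in $H$. Given all other variables, $X_v$ has mean $\tanh(\theta\sum_{u'\in N(v)}\sigma_{u'v}X_{u'})$. So for $u\ne v$,
$$|M_{uv}|\le\theta d_0,\qquad M_{uv}=\theta\sum_{u'\in N(v)}\sigma_{u'v}M_{uu'}+O(\theta^3d_0^3).$$
Apply the first bound to each term in which $u'\ne u$ and one of $u,u'$ is low. Since $\theta d_0^2\le K^{-1/10}$, we obtain, uniformly,
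$$\frac{M_{uv}}\theta=o(1)+\begin{cases}\mathbf 1\{uv\in E(H)\},&u\text{ low},\\[2pt] \sum_{u'\in N(v)\text{ live}}\sigma_{u'v}M_{uu'},&u\text{ live}.\end{cases}\tag{7}$$

Let $h=\sum_{u'\in N(v)\text{ live}}\sigma_{u'v}X_{u'}$. For a live neighbour $u$ of $v$, the choice of signs gives $E(h-2\sigma_{uv}X_u)^2\le Eh^2$. Equivalently, $\sigma_{uv}E[hX_u]\ge1$; this is Bang's argument [17]. By (7), every low–low or low–live edge has $|M_{uv}|\ge(1-o(1))\theta$.

*Thresholding.* Let $F$ be the set of pairs of low or live vertices outside $I$ whose empirical second moment is at least $\theta/5$ in absolute value. Whp all empirical moments are accurate to within $\tau$. Then:

- the low–low pairs of $F$ are exactly the low–low edges of $H-I$;
- $F$ contains every low–live edge;
- $F$ contains every parent–child edge with $|R_{uv}|\ge\theta/4$.

By Lemmas 2(i), 3(iv) and 4, at most $m_2=CpK^{-1/\gamma}$ edges of $G-I$ are of none of these kinds, with $C$ independent of $\Lambda$. The last two kinds together number at most $m_1=Cp\,d_0^{2-\beta}$, by (1).

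*The size of $F$.* A live–live pair in $F$ has $|R_{uv}|\ge\theta/6$, so Lemma 4 bounds the number of these by $\tilde O(p)$. Suppose $uv\in F$ with $u$ live and $v$ low. By (7), some live neighbour $u'$ of $v$ has $|M_{uu'}|\ge1/(6d_0)$, and so $|R_{uu'}|\ge1/(7d_0)$. Lemma 4 allows $\tilde O(p)$ such pairs $(u,u')$, including those with $u=u'$. Each $u'$ has $\tilde O(1)$ neighbours. Hence $|F|=\tilde O(p)$.

*The list.* List every graph made of the low–low pairs of $F$, at most $m_1$ further pairs of $F$, and at most $m_2$ arbitrary pairs. Whp this list contains $G-I$. The logarithm of its size is at most
$$O(m_1\log\log p)+2m_2\log p\le o(p)+2C\Lambda^{-1/\gamma}p\log\log p.$$
Since $n\ge\log p$, this is below $(c_1/20)\,p\log n$ for a large enough constant $\Lambda$. Proposition 2 now applies, with $n\asymp n_\beta(p)$. □

**Proof of Theorem 2(b) and (c).** Let $\Pi_k$ be the number of self-avoiding paths with $k$ edges. In the Chung-Lu model, summing over vertex sequences gives $E\Pi_k\le\rho(\sum_vw_v^2/\rho)^{k-1}$. In the configuration model, [18, Lemma 5.1] states that
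$$E\Pi_k\le2m\Big(\frac{\sum_vd_v(d_v-1)}{2m}\Big)^{k-1}.$$
In both cases the base tends to $\nu$. For $(\alpha,\beta)$-sequences with $\beta>3$, the pairing is simple with probability bounded away from zero [18, Remark 2.5]. So in all three models, for any fixed $t>0$ with $t\nu<1$, Markov's inequality gives whp
$$\sum_{k\ge1}t^k\Pi_k\le p\log\log p.\tag{8}$$

For (c), let $Q_G$ give each component of $G$ a single uniform symbol, independently across components. This is a limit of ferromagnetic Potts models. Let $F$ be the set of pairs outside $I$ with equal columns. It contains every edge of $G-I$. By (8) with $t=1$, at most $p\log\log p$ pairs lie in a common component. The expected number of other pairs in $F$ is at most $p^2q^{-n}=o(p)$.

For (b), let $t=\min(1/2,1/(2\nu))$, and let $Q_G$ be the zero-field Ising model with coupling $\operatorname{artanh}t$ on every edge. By Griffiths' inequality [19], adjacent vertices have correlation at least $t$. By Fisher's inequality [20], the correlation of any two vertices is at most the sum of $t^{\text{length}}$ over the self-avoiding paths between them.

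Let $F$ be the set of pairs outside $I$ with empirical correlation at least $3t/4$. For $n=\lceil C\log p\rceil$ with $C$ large, whp $F$ contains every edge of $G-I$, and contains only pairs of correlation at least $t/2$.

In both cases, (8) gives $|F|=O(p\log\log p)$ whp. List all subgraphs of $F$ with at most $Cp$ edges. There are $(\log\log p)^{O(p)}=n^{o(p)}$ of them, and whp $G-I$ is among them. Proposition 2 completes the proof. □
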